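# Short corrector–predictor trajectories for the $t-\sqrt t$ search direction in linear optimization with few constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare search directions obtained by algebraic equivalent transformation (AET) of the central path, giving each direction its best barrier parameters and step lengths. A step combines a corrector and a predictor direction computed at the same point. The iterates stay in a wide neighborhood with bounded duality gap.

Let the transforming function be $\psi(t)=t-\sqrt t$, used only inside its domain $t>1/4$. We prove that every strictly feasible linear optimization problem with $m$ equations and $n$ variables admits a trajectory of $(m\log(8n/\epsilon))^{O(1)}$ steps that reduces the gap by the factor $\epsilon$. The trajectory starts at a small, data-independent perturbation of a central point. For $\psi(t)=t$ and $\psi(t)=\sqrt t$, every trajectory needs $\Omega(\sqrt n)$ steps on a problem with $m=2$. Among finite sums of positive powers with positive derivative on $[1,\infty)$, the first behavior occurs exactly when $\psi'$ has a positive zero.

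The upper bound is an existence result in exact arithmetic: its parameters are chosen by looking ahead.

**Keywords** Linear optimization · Corrector–predictor methods · Algebraic equivalent transformation · Iteration bounds

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

The AET technique of Darvay (2003) produces search directions for interior-point algorithms (IPAs) by applying a function $\psi$ to the centering equation before linearizing it. The identity gives the classical direction. The function $\sqrt t$ was used by Darvay (2003), and $t-\sqrt t$ by Darvay et al. (2016). Darvay et al. (2020) built a corrector–predictor algorithm for linear optimization (LO) on the latter. They asked whether AET makes IPAs more efficient, and on which class of LO problems it does so.

The available analyses do not separate these directions. The feasible algorithms just mentioned need $O(\sqrt n)$ iterations per constant reduction of the gap. Illés et al. (2024) obtained a common bound for a whole class of functions, and Lee and Yun (2026) did so for infeasible methods. In these analyses the pole of the $t-\sqrt t$ direction is an obstacle from which the iterates are kept away.

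On the negative side, Todd and Ye (1996) proved an $\Omega(n^{1/3})$ lower bound for a class of long-step primal-dual algorithms. Powell (1993) used a polygon to slow down Karmarkar's algorithm, and Deza et al. (2008) bent the central path with redundant constraints. For problems with few equations, Vaidya (1989), Lee and Sidford (2019) and van den Brand et al. (2020) went below $\sqrt n$. The last two papers reach $\sqrt m$ up to logarithmic factors. These methods prescribe a separate weight for every variable in every iteration. An AET step has only one barrier parameter and treats all variables by the same formula.

We show that the pole compensates for this restriction. Suppose that the corrector and predictor directions may be combined at one point, and that the start is a central point with its ties broken by a small perturbation. Then $t-\sqrt t$ admits trajectories of length polynomial in $m$ and $\log(8n/\epsilon)$, although the condition $v>e/2$ holds at every step (Theorem 1). Under the same rules, $t$ and $\sqrt t$ need $\Omega(\sqrt n)$ steps for $m=2$. So does $t-\sqrt t$ if a fixed distance from the pole is kept (Theorem 2).

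This answers the two questions above as far as the directions themselves are concerned. We do not give an inexpensive rule for finding the parameters, and we claim no improvement in running time.

Sect. 2 fixes the notation. Sect. 3 defines trajectories and outlines the construction, which is analysed in Sect. 4. The upper and lower bounds are derived in Sects. 5 and 6. Sect. 7 lists open problems.

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m\ge1$, columns $A_j$ and row space $\mathcal V$. We study the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

and assume that both problems are strictly feasible. A *point* is a strictly feasible pair $P=(x,s)$. Its *products* are $w=xs$ and its gap is $W=e^Tw$. Operations on vectors are componentwise, and $w(S)=\sum_{j\in S}w_j$.

The map $P\mapsto w$ is a diffeomorphism onto the positive orthant (Kojima et al. 1991; Roos et al. 1997). Multiplying $x$ and $b$ by a positive number rescales all products. We use this freely.

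The Newton system with right-hand side $h$ is

$$A\Delta x=0,\qquad \Delta s\in\mathcal V,\qquad s\Delta x+x\Delta s=h.$$

Put $u=\Delta x/x$ and $z=\Delta s/s$. The products $w^+$ of $P+(\Delta x,\Delta s)$ satisfy

$$w^+=w+h+wuz,\qquad e^T(wuz)=0,\qquad \sum_jw_j(u_j^2+z_j^2)=\sum_j\frac{h_j^2}{w_j}. \tag{1}$$

Throughout, $\psi$ is a finite linear combination of positive powers of $t$, with $\psi'>0$ on $[1,\infty)$. Let $t_0$ be the largest positive zero of $\psi'$, or $t_0=0$ if there is none. The domain of $\psi$ is $(t_0,\infty)$. Linearizing $\psi(w/\mu)=\psi(e)$ gives $h=w\,g(w/\mu)$, where

$$g(t)=\frac{\psi(1)-\psi(t)}{t\psi'(t)}.$$

If $t_0>0$, then analyticity gives an integer $k\ge1$ and a number $\varphi>0$ with

$$g\big(t_0(1+\tau)\big)=\varphi\,\tau^{-k}(1+O(\tau))\qquad(\tau\downarrow0). \tag{2}$$

For $t$ and $\sqrt t$ we have $t_0=0$. For $t-\sqrt t$ we have $t_0=1/4$ and $g(v^2)=2(1-v)/(2v-1)$, where $v=\sqrt{w/\mu}$.

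## 3 Corrector–predictor trajectories

**Definition 1** A *$\psi$-step* is a Newton step with

$$h=\alpha\,w\,g(w/\mu)-2\theta w,\qquad 0\le\alpha\le1,\quad 0\le\theta\le\tfrac12,\quad \mu>0,\quad w>t_0\mu e.$$

For $0<\gamma<1$, a *$(\psi,\gamma)$-trajectory* is a sequence of points linked by $\psi$-steps, all of which satisfy $w\ge\gamma(W/n)e$ and $W\le W^0/\gamma$. Here $W^0$ is the initial gap.

The corrector of Darvay et al. (2020) is the case $\alpha=1$, $\theta=0$. Their predictor is the case $\alpha=0$.

Fix $0<\epsilon<1$ and put $L=\lceil\log(8n/\epsilon)\rceil$. We write $\mathrm{poly}$ for a quantity bounded by $(mL)^C$ with an absolute constant $C$.

Near the pole, a $\psi$-step can act on the smallest products individually. Once a product has been made large, this control over it is lost. We therefore keep a small set of products at a common lowest level, the *floor*, and release each of them at most once. Fig. 1 summarizes the construction.

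> 1. **Plan.** Find an auxiliary sequence of points along which few products are raised, each at most once. Let $F$ be the set of indices it uses.
> 2. **Mark.** Use $\psi$-steps to move the products in $F$ below almost all the others.
> 3. **Follow the plan.** Hold these products at the floor, and release a representative sample of the planned raises.
> 4. **Realize.** Replace every move of item 3 by $\psi$-steps near the pole.

**Fig. 1** The construction

## 4 Analysis of the construction

In this section $t_0>0$.

### 4.1 Steps near the pole

A point is *generic* if its products are pairwise distinct. Along a step from a generic point, every difference $w_i^+-w_j^+$ is a nonzero polynomial in the step length. An arbitrarily slight shortening therefore makes the new point generic. We do this without further mention.

Let $I(P)$ be the set of indices with the smallest product at $P$. An *ideal move* is a Newton step between two points with $h=f-2\theta w$, where $0\le\theta\le1/2$ and $f\ge0$ vanishes outside $I(P)$.

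**Lemma 1** *Let $P_0,\dots,P_N$ be linked by ideal moves, with $P_0$ generic. There is a sequence of at most $\sum_{l<N}(|I(P_l)|+1)$ $\psi$-steps from $P_0$ which stays arbitrarily close to the points $P_l$ and ends arbitrarily close to $P_N$.*

*Proof* Consider one move from $P$ to $P^+$, and neighborhoods of these two points. We show that every generic point sufficiently close to $P$ can be led, through the first neighborhood, to a generic point of the second. Backward induction then gives the lemma.

Let $I=I(P)$ and $\ell=\min w$. After perturbing $f$ we may assume that $f_i>0$ on $I$. Put $\xi_i=f_i^{-1/k}$. Let $\iota>0$ be small, and start at a generic point whose products are within $\iota^2$ of $w$.

If $i$ has the unique smallest product, then $g(w_i/\mu)\to\infty$ as $\mu\uparrow w_i/t_0$, while the other components stay bounded. Hence any positive multiple of the unit vector $e_i$ is a limit of right-hand sides of $\psi$-steps. Take a step with $h=\ell\iota\xi_ie_i+O(\iota^2)$. By (1), the other products change by $O(\iota^2)$. So the smallest product belongs to an untreated index of $I$ as long as one remains.

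After $|I|$ such steps, the products on $I$ equal $\ell(1+\iota\xi_i)+O(\iota^2)$. Now take $\mu=\ell/t_0$, $\alpha=\iota^k/(\ell\varphi)$ and the given $\theta$. By (2), the right-hand side is $f-2\theta w+O(\iota)$. A small enough $\iota$ proves the claim. $\square$

The next lemma selects an arbitrary small set of indices. It uses the fact that a step near the pole does not preserve the order of the products.

**Lemma 2** *Let $\xi\in\mathbb R^n$ have distinct entries. There is $\iota_0>0$, depending only on $\xi$ and $\psi$, with the following property. Suppose that*

$$w^0=e+\iota\xi,\quad 0<\iota\le\iota_0,\quad 1/n\le\beta\le10^{-4},\quad 1\le|F|\le\beta^{-3/2}.$$

*Then $2|F|+1$ $\psi$-steps, with all products within $1/10$ of $1$, lead to a generic point with*

$$w_i\le1-\beta\ \ (i\in F),\qquad w\ge(1-4\sqrt\beta)e,\qquad \|w-e\|_1\le\frac3{\sqrt\beta},\qquad \sum_{j\notin F}|w_j-1|\le1.$$

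*Proof* Say that $w$ has *pattern* $\xi$ if $w=e+\iota\xi+O(\iota^2)$. For $a<\min\xi$ and $\lambda>0$, take $\mu=(1+\iota a)/t_0$, $\alpha=\lambda\iota^{k+1}/\varphi$ and $\theta=0$. By (1) and (2), this step changes the pattern by the map

$$\xi\mapsto\xi+\lambda(\xi-ae)^{-k}. \tag{3}$$

The error terms do not depend on $A$, $b$ or $c$. No entry decreases, and all but finitely many $\lambda$ keep the entries distinct.

We treat the indices $j\in F$ one at a time. Suppose that all entries are at least $-R$ and that the untreated ones are at most $R$.

1. Take $a=-2R$ and $\lambda$ close to $(\xi_j+2R)^{k+1}/k$. The scalar function in (3) is strictly convex, and for this value of $\lambda$ its minimum is at $\xi_j$. Hence entry $j$ becomes the unique smallest entry. Every entry grows by at most $(3^{k+1}+1)R$.
2. Take $a$ just below the new $\xi_j$ and $\lambda$ close to $H(\xi_j-a)^k$. This adds approximately $H$ to entry $j$, and as little as we wish to the others.

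Afterwards the bound $R$ may be replaced by $4^{k+1}R$, whatever $H$ is.

At the end, the entries outside $F$ lie in $[-R,R]$ for some $R$ independent of $H$, and those in $F$ exceed $H/2$ if $H$ is large. Take a last step with

$$a=-\sqrt{HR},\qquad \mu=(1+\iota a)/t_0,\qquad \alpha=2\beta|a|^k\iota^k/\varphi,\qquad \theta=\beta.$$

Then $h=2\beta\big((e+\xi/|a|)^{-k}-e+O(\iota)\big)$. Choose $H$ large and then $\iota_0$ small, so that before this step

$$\|h+2\beta\mathbf 1_F\|_1\le\beta/4,\qquad \|w-e\|_1\le1/(4n)\le\beta/4.$$

One choice serves all the finitely many sets $F$.

Now $\sum_jh_j^2/w_j\le6\beta^2|F|$. By (1), the step is strictly feasible and $\|wuz\|_1\le3\beta^2|F|\le3\sqrt\beta$. Moreover, $wuz\le h^2/(4w)\le2\beta^2e$. The four estimates follow from $w^+=w+h+wuz$. $\square$

### 4.2 Guided moves

We next prescribe the new products exactly on a set $I$, and use the predictor equation elsewhere.

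**Lemma 3** *Let $I$ be any index set, let $0\le\theta\le1/2$, and let $\omega\ge0$ vanish outside $I$. There is a Newton direction, continuous in $(\theta,\omega)$ and zero at $(0,0)$, such that*

- *on $I$: $x^+>0$, $s^+>0$ and $w^+=(1-\theta)^2w+\omega$;*
- *outside $I$: $u+z=-2\theta e$ and $w^+=(1-\theta)^2w-w(z+\theta e)^2$.*

*It satisfies*

$$E:=\sum_{i\in I}\frac{w_i(z_i+\theta)^2}{1+z_i}+\sum_{j\notin I}w_j(z_j+\theta)^2=\theta^2W+\sum_{i\in I}\frac{\omega_iz_i}{1+z_i}. \tag{4}$$

*If $w^+>0$, the step is strictly feasible. If in addition $I=I(P)$, it is an ideal move.*

*Proof* Put $w'=(1-\theta)^2w+\omega$. Over the vectors $z$ with $sz\in\mathcal V$, maximize

$$\sum_{i\in I}\big(w_i'\log(1+z_i)-w_iz_i\big)-\sum_{j\notin I}w_j\big(2\theta z_j+z_j^2/2\big).$$

This function is strictly concave and has compact upper level sets. Its maximizer is therefore unique and continuous in the parameters. Define $1+u=w'/(w(1+z))$ on $I$, and $u=-2\theta-z$ elsewhere. Stationarity says that $A(xu)=0$, and (4) is the identity $e^T(wuz)=0$.

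Outside $I$, the numbers $1+u_j$ and $1+z_j$ have a positive sum, so both are positive if their product is. On $I$, the arithmetic–geometric mean inequality gives $u_i+z_i\ge-2\theta$. $\square$

We use two kinds of these *guided moves*: *raises*, with $\theta=0$, and *predictor moves*, with $\omega=0$. We call $E$ the *energy* of the move. Its second sum in (4) is called the *loss*.

**Lemma 4** *Suppose that $w\ge\ell e/(1+\tau)$ with $0<\tau\le1$, and let $X=\sum_j(\ell-w_j)_+$. A sequence of ideal raises, called levelling to $\ell$, leads to a point with $w\ge\ell e$. Every product that was at most $\ell$ ends at $\ell$, and the smallest product never decreases. The number of moves is at most the final number of products equal to $\ell$. The total amount added and the total energy are at most $2X$. The total loss is at most $\tau X/3$.*

*Proof* Raise the products on $I(P)$ equally until they reach $\ell$ or meet another product, and repeat. The other products do not increase, and every move except the last enlarges $I(P)$.

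If a product is multiplied by $1+\tau'\le1+\tau$, then $u_iz_i\le(\sqrt{1+\tau'}-1)^2\le\tau\tau'/4$. By (1), the loss of the move is at most $\tau e^T\omega/4$. Hence $X$ decreases by at least $\frac34e^T\omega$, and the total amount added is at most $4X/3$. Finally, $E\le e^T\omega$ by (4). $\square$

### 4.3 Guarded indices

Let $\Lambda\ge1$ and $\Omega>0$. A point *guards* a set $U$ with $(\Lambda,\Omega)$ if

$$w\left(\left\{i:\frac{|d_i|}{s_i}\ge\frac{|d_j|}{\Lambda s_j}\right\}\right)\ge\Omega\qquad\text{for all }d\in\mathcal V,\ j\in U.$$

Thus a guarded slack can move only if slacks of total weight $\Omega$ move at a comparable rate.

**Lemma 5** *Let $P$ guard $U$ with $(\Lambda,\Omega)$. For a raise or a predictor move from $P$, put $\zeta=\max_{j\in U}|z_j|$.*

*(a) If $E\le\Omega/8$, then $\zeta^2\le8\Lambda^2E/\Omega$.*

*(b) For a raise with $\omega$ supported on $U$, we have $\zeta\le\Lambda^2e^T\omega/\Omega$ and $E\le\zeta e^T\omega$.*

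*Proof* The definition and (4) give

$$\Omega\,\frac{(\zeta/\Lambda)^2}{1+\zeta/\Lambda}\le\sum_i\frac{w_iz_i^2}{1+|z_i|}\le2E+2\theta^2W\le4E.$$

In (a), this yields first $\zeta\le\Lambda$ and then the claim. In (b), the middle sum is at most $E$, and $E\le e^T\omega\,\zeta/(1+\zeta)$ by (4). $\square$

Let $\mathcal R$ consist of the sets $\{j:r_j>0\}$ with $r\in\mathcal V+\mathbb Rc$, together with their complements. The bound of Sauer (1972) gives $|\mathcal R|\le2(n+1)^{m+1}$, so $\log|\mathcal R|\le\mathrm{poly}$. Put

$$\|f\|_{\mathcal R}=\max_{R\in\mathcal R}|f(R)|\le\|f\|_1.$$

The next lemma allows us to replace planned raises by a sample of them.

**Lemma 6** *Suppose that $\hat P$ guards $U$ with $(\Lambda,\Omega)$ and that $\|w-\hat w\|_{\mathcal R}\le\Delta:=\Omega/(200\Lambda^2)$. Then $P$ guards $U$ with $(8\Lambda,\Omega/2)$.*

*Proof* Let $r=s/\hat s$. The identity $(x-\hat x)^T(s-\hat s)=0$ reads

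$$\sum_i\hat w_i(r_i-1)=\sum_iw_i(1-1/r_i).$$

Let $f(t)=\max\{1-1/t,-2\}$. This function is monotone with values in $[-2,1]$, so the level sets of $f(r)$ belong to $\mathcal R$. Also $t-1-f(t)\ge(\sqrt t-1)^2$. Integrating over the level sets gives

$$\sum_i\hat w_i(\sqrt{r_i}-1)^2\le\sum_i(w_i-\hat w_i)f(r_i)\le3\Delta. \tag{5}$$

Suppose that $r_j<1/2$ for some $j\in U$. Then the indices with $|r_i-1|\ge1/(2\Lambda)$ have $\hat w$-weight at least $\Omega$. They contribute at least $\Omega/(36\Lambda^2)>3\Delta$ to (5), a contradiction. So $r_j\ge1/2$ on $U$. Inequality (5) also gives $w(\{i:r_i>4\})\le4\Delta$.

For given $d$ and $j$, the set in the definition of guarding at $\hat P$ is a disjoint union of at most two members of $\mathcal R$. After removing the indices with $r_i>4$, it has $w$-weight at least $\Omega-6\Delta\ge\Omega/2$. The remaining indices satisfy $|d_i|/s_i\ge|d_j|/(8\Lambda s_j)$. $\square$

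### 4.4 The plan

For a point $P$ and $D>0$, let $Q(P,D)$ be the set of dual feasible slacks $s'\ge0$ with $\|\sqrt{xs'}-\sqrt{xs}\|\le D$. It is convex and compact. Let $\sigma_j(P,D)$ be the maximum of $s_j'$ over this set.

**Lemma 7** *If $(x',s')$ is feasible and $\|\sqrt{x's'}-\sqrt{xs}\|\le CD$ with $C\ge1$, then $s'\le2C^2\sigma(P,D)$.*

*Proof* Orthogonality gives $\|\sqrt{xs'}-\sqrt{x's}\|=\|\sqrt{x's'}-\sqrt{xs}\|$. For $p,q\ge0$ we have $|q-1|\le\max\{|pq-1|,|q-p|\}$. Apply this with $p=\sqrt{x_j'/x_j}$ and $q=\sqrt{s_j'/s_j}$ to get

$$\|\sqrt{xs'}-\sqrt{xs}\|^2\le2C^2D^2.$$

The left side is convex in $s'$ and vanishes at $s$. Hence $s+(s'-s)/(2C^2)\in Q(P,D)$, and this vector is at least $s'/(2C^2)$. $\square$

Along a sequence of guided moves we keep a number $\nu$. It starts at $1$ and is multiplied by $(1-\theta)^2$ in each predictor move. The *mass* of a raise is $e^T\omega/\nu$. Put

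$$G=4L^2,\qquad \Theta=8m\exp(101),\qquad \Lambda=2^{21}m\Theta,\qquad J=\lceil\Lambda^2\rceil.$$

**Lemma 8** *Let $1\le M_0\le n/G$ and $0<\eta\le1/(8L\Lambda^6)$. There is a sequence of guided moves with $I=\{1,\dots,n\}$, starting at $w=e$, and a shrinking set $U$ of unused indices, with the following properties. The sequence has $G$ stages, and stage $l=0,\dots,G-1$ has scale $M=\min\{2^lM_0,n/G\}$.*

*(a) In a stage, each raise has mass at most $\eta M$, and the total mass is at most $M$. A raise is supported on unused indices, which then become used. There are $J$ predictor moves, which together multiply $\nu$ by $(1-\frac12\sqrt{M/n})^2$.*

*(b) The points between moves, and those along predictor moves, guard $U$ with $(\Lambda,\nu M/\Lambda)$.*

*(c) We always have $W\le2n\nu$, and finally $\nu\le\epsilon/8$. The set $F$ of all used indices has size at most $\mathrm{poly}\cdot(M_0+1/\eta)$, and it contains an index that is never raised.*

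*Proof* For a positive vector $\sigma$, a *$\sigma$-basis* of $U$ is a set $B\subseteq U$ that indexes a basis of maximum volume among the vectors $A_j/\sigma_j$, $j\in U$. Then $|B|\le m$, and Cramer's rule gives

$$\max_{j\in U}\frac{|d_j|}{\sigma_j}\le m\max_{i\in B}\frac{|d_i|}{\sigma_i}\qquad(d\in\mathcal V). \tag{6}$$

These are the barycentric spanners of Awerbuch and Kleinberg (2008).

*Description of a stage.* Rescale so that $\nu=1$ at the first point $P$ of the stage. Let $D=\sqrt M$ and $\sigma=\sigma(P,D)$. At the current point put

$$\rho=\Big(\sum_{j\in U}(\sigma_j/s_j)^L\Big)^{1/L}.$$

The stage has the following *scheduled* moves: $J$ equal predictor moves as in (a), and $N=\lceil1/\eta\rceil$ raises. Each of these raises adds mass $M/(16m^2N)$ to every member of a $\sigma$-basis of the current set $U$.

A scheduled move is made only when $\rho\le\Theta$. If $\rho>\Theta$, we make a *corrective* raise instead. Let $\lambda_j=(\sigma_j/(\rho s_j))^L$ for $j\in U$. This is a probability vector. By Carathéodory's theorem, some probability vector $\lambda'$ on at most $m+2$ indices of $U$ gives the same mean to the vectors $(A_j/s_j,\log(\sigma_j/s_j))$. The corrective raise is $\omega=\nu\eta M\lambda'$.

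The stage ends when all scheduled moves have been made and $\rho\le\Theta$.

*Initialization.* Before the first stage, remove from $U=\{1,\dots,n\}$ successively $\lceil9m^2M_0\rceil$ $s$-bases. Suppose that a remaining index $j$ had $s_j'>2s_j$ for some $s'\in Q(P,D)$. By (6), each removed basis would contribute more than $1/(9m^2)$ to $\|\sqrt{xs'}-\sqrt{xs}\|^2\le M_0$, which is impossible. So $\sigma_j\le2s_j$ on $U$, and $\rho\le\Theta$.

Then remove $\lceil M_0\rceil$ successive $\sigma$-bases. For the first stage, these play the role of the bases of the preceding stage.

We prove by induction over the moves that the mass added in a stage is at most $M$ and that $\rho\le64\Theta$.

*Guarding.* The mass bound gives $W\le2n\nu$. Within the stage, $\nu\ge1/2$ and

$$\|\sqrt w-\sqrt{w_P}\|\le\sqrt M+\tfrac12\sqrt{M/n}\,\sqrt{2n}\le2D.$$

Hence $s\le8\sigma$ by Lemma 7. Let $\sigma^-$ belong to the preceding stage. The radii of consecutive stages differ by a factor of at most $2$. The triangle inequality and Lemma 7 therefore give $\sigma\le32\sigma^-$ and $\sigma^-\le72\sigma$. In particular, the stage begins with $\rho\le32\Theta$.

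Let $j\in U$ and $d\in\mathcal V$ with $d_j\ne0$. By (6), every basis of the preceding stage has a member $i$ with

$$\frac{|d_i|}{s_i}\ge\frac{|d_i|}{256\sigma_i^-}\ge\frac{|d_j|}{256m\sigma_j^-}\ge\frac{|d_j|}{256\cdot72\cdot64\,m\Theta s_j}\ge\frac{|d_j|}{\Lambda s_j}.$$

These members have total weight at least $\nu M/(32m^2)\ge\nu M/\Lambda$. The case $d_j=0$ is trivial. This proves (b).

By Lemma 5, every raise has $\zeta\le\Lambda^3\eta$, and every predictor move has $\zeta^2\le32\Lambda^3/J^2$. So $\zeta\le1/2$ along every move.

*The mass bound.* Let $\bar s$ be the midpoint of $s_P$ and the centroid of $Q(P,D)$. At the centroid of an $m$-dimensional convex body, a nonnegative affine function is at least $1/(m+1)$ times its maximum. Hence $\bar s\ge\sigma/(4m)$.

We use a potential of the kind found in analytic center cutting plane methods (Goffin et al. 1996):

$$\Phi=\sum_jw_j\left(\frac{\bar s_j}{s_j}-1-\log\frac{\bar s_j}{s_j}\right)\ge0.$$

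Since $(\bar s-s)^Tdx=0$, we have $d\Phi=\sum_j\log(s_j/\bar s_j)\,dw_j$ along any path of points. Initially $\Phi\le4M$, because $\bar s\ge s_P/2$ and $t-1-\log t\le4(\sqrt t-1)^2$ for $t\ge1/2$. The moves change $\Phi$ as follows.

- Scheduled raises have total mass at most $M/(16m)$, and $\log(s_j/\bar s_j)\le\log(32m)\le4m$. They add at most $M/4$.
- Along predictor moves $dw=-w\,dt$, with total time at most $2\sqrt{M/n}$. Since $r-1-\log r\ge(\log r)^2/2$ for $r\ge1$, we have $d\Phi/dt\le\sqrt{2W\Phi}$. As long as $\Phi\le25M$, these moves add at most $20M$.
- At the start of a corrective raise, $\sum_j\lambda_j\log(\sigma_j/s_j)=\log\rho+\frac1L\sum_j\lambda_j\log\lambda_j\ge\log\Theta-1$. During the raise, the $\lambda'$-mean of $\log(s_j/\bar s_j)$ is therefore at most $\log(8m)+1-\log\Theta=-100$. So $\Phi$ decreases by at least $50\eta M$.

Thus $\Phi$ stays below $25M$, and the corrective raises have total mass at most $M/2$. This proves the mass bound, with room for one more raise, and shows that the stage ends.

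*The bound on $\rho$.* In a corrective raise, (4) gives

$$\sum_j\lambda_jz_j=\sum_j\lambda_j'z_j\ge\sum_j\frac{\lambda_j'z_j}{1+z_j}\ge0.$$

For $|z|\le1/(2L)$ we have $(1+z)^{-L}\le1-Lz+4L^2z^2$. So $\rho$ grows by a factor of at most $\exp(4L\Lambda^6\eta^2)$. All corrective raises of a stage together contribute a factor of at most $2$. A scheduled move starts with $\rho\le\Theta$ and keeps $\rho\le2\Theta$. Hence $\rho\le64\Theta$, and the induction is complete.

At least $2L^2$ stages have $M=n/G$, and each multiplies $\nu$ by at most $\exp(-1/(2L))$. So finally $\nu\le\exp(-L)\le\epsilon/8$. Counting the used indices gives the rest of (c). $\square$

### 4.5 Following the plan and choosing the parameters

The moves of the plan are not ideal. We now imitate them by ideal moves. A release may be cut short by a product that is no longer at the floor, and it cannot be resumed. For this reason we make the plan much finer than its imitation, so that spare indices are always available.

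**Lemma 9** *There is $\delta\ge1/\mathrm{poly}$ for which the following holds whenever $n\ge G/\delta$. There are $\beta$ and $F$ as in Lemma 2, with $|F|\le\mathrm{poly}$, such that from the point given by that lemma, $\mathrm{poly}$ ideal moves lead to $W\le3n\epsilon/8$. All the points visited satisfy $|I(P)|\le\mathrm{poly}$, $w\ge We/(7n)$ and $W\le3n$.*

*Proof* We use parameters $0<\delta\le\kappa\le1/2$ and $\beta\ge\delta$, which are fixed at the end. Until then, no factor $\mathrm{poly}$ depends on them. Take the plan of Lemma 8, with its set $F$, for

$$M_0=1/\delta,\qquad \eta=\kappa^2\delta/(18G).$$

*The floor.* Level the point of Lemma 2 to $1-\beta$. Lemma 4 applies with $\tau=5\sqrt\beta$ and $X\le3/\sqrt\beta$, so the loss is at most $5$. Afterwards all products in $F$ equal $1-\beta$, and $\sum_{j\notin F}|w_j-1|\le6$. Let $F^+=\{j:w_j<1-\beta/2\}$. Then $|F^+\setminus F|\le12/\beta$.

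From now on the floor is $(1-\beta)\nu$. An *attempt* is a guided move in which $I$ is the set of indices at the floor. Its size grows continuously from zero up to a prescribed value. It is *interrupted* if some product falls to half of the floor first. Every attempt is followed by levelling to the floor. Thus a member of $F$ is at the floor before every attempt until it is released, and all these moves are ideal.

*Imitating the plan.* A planned predictor move is replaced by predictor attempts with $\theta\le\delta\sqrt{M/n}$, until $\nu$ reaches its planned value. Each attempt is prescribed the largest such $\theta$.

Within a stage, cut each maximal run of planned raises into *blocks* of mass between $\kappa M$ and $2\kappa M$. Skip the remainder, whose mass is below $\kappa M$. Consider a block with support $S$ and mass $m_S$. Let $\pi$ be the probability distribution of its mass on $S$, so that $\pi_j\le\eta/\kappa$.

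We release distinct indices $j\in S$, one in each attempt, until mass $m_S$ has been released. The prescribed mass of an attempt is $\delta M$, or the remaining mass if that is smaller.

The index is chosen by the hyperbolic cosine rule of Spencer (1977). For $R\in\mathcal R$, let $d_R$ be the sum of $a(\mathbf 1_R(j)-\pi(R))$ over the earlier attempts of the block, where $j$ and $a$ are the index and the mass released. Put

$$\lambda=\frac{\kappa}{\delta M},\qquad \Gamma=\sum_R\cosh(\lambda d_R),\qquad \phi(j)=\sum_R\sinh(\lambda d_R)\big(\mathbf 1_R(j)-\pi(R)\big).$$

The function $\phi$ has $\pi$-mean zero, and $|\phi|\le\Gamma$. After at most $18G/\delta$ attempts, the released indices have $\pi$-measure at most $\kappa$. Hence some other $j\in S$ has $\phi(j)\le2\kappa\Gamma$, and we choose it.

Whatever mass $a\le\delta M$ is then released, $\Gamma$ grows by a factor of at most $1+2\kappa\lambda a+\lambda^2a^2\le\exp(3\kappa\lambda a)$. At the end of the block,

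$$\max_R|d_R|\le3\kappa m_S+\mathrm{poly}\cdot\delta M/\kappa. \tag{7}$$

*The invariant.* During a block, let $\hat P$ be the planned point before that block. During a predictor move, let it be the planned point with the current value of $\nu$. We prove by induction over the moves that

$$\|w-\hat w\|_{\mathcal R}\le\frac{\nu M}{200\Lambda^3}. \tag{8}$$

As long as (8) holds, $W\le3n\nu$. Moreover, by Lemma 6, the indices unused at $\hat P$ are guarded with $(8\Lambda,\nu M/(2\Lambda))$. They include the current set $S$ and all indices outside $F$.

A predictor attempt has $E/\nu\le3n\theta^2$, and the values of $\theta$ in a stage sum to at most $\sqrt{M/n}$. A release of mass $a$ has $E/\nu\le\mathrm{poly}\cdot a^2/M$ by Lemma 5(b). In the subsequent levelling, $X$ is at most the loss of the attempt. By Lemma 4, the energies, losses and levelling amounts of one stage, each divided by $\nu$, sum to at most

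$$\mathrm{poly}\cdot\delta M. \tag{9}$$

The vector $(w-\hat w)/\nu$ is the sum of the following contributions, whose $\mathcal R$-norms we bound using the fact that the scales never decrease.

- The initial difference contributes at most $\beta|F|+6\le7\sqrt\delta M$.
- The skipped remainders and the current block contribute at most $(G(J+1)+2)\kappa M$.
- The completed blocks contribute at most $\mathrm{poly}\cdot(\kappa+\delta/\kappa^2)M$, by (7).
- The losses and levellings contribute at most $\mathrm{poly}\cdot\delta M$, by (9).

The total is at most $\mathrm{poly}\cdot(\kappa+\sqrt\delta/\kappa^2)M$. This gives (8) if first $\kappa$ and then $\delta$ are small enough.

*The indices outside $F^+$.* By Lemmas 3 and 5(a), a move decreases a guarded ratio $w_j/\nu$ by a fraction of at most $\mathrm{poly}\cdot E/(\nu M)$. By (9), these fractions sum to at most $K\delta$ over all stages, where $1\le K\le\mathrm{poly}$. Put $\beta=4K\delta$. Then no index outside $F^+$ ever reaches the floor, so $I(P)\subseteq F^+$. Also, a guarded index cannot interrupt an attempt.

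*Counting attempts.* The total number of uninterrupted releases is at most $G(2/\delta+1/\kappa)\le3G/\delta$. Call an index of $F^+$ *loose* if it is above the floor after a levelling. Initially at most $12/\beta$ indices are loose. A release creates at most one loose index, and an interruption removes at least one. So there are never more than $15G/\delta$ loose indices.

During a block, only members of $S$ become loose. They are guarded and cannot interrupt. Hence the block has at most $15G/\delta$ interruptions and at most $18G/\delta$ attempts, as the choice of $j$ required. A planned predictor move likewise has at most $15G/\delta$ interruptions, and at most $1/\delta+1$ other attempts. Each levelling takes at most $|F^+|$ moves.

*The parameters.* Fix $\kappa\ge1/\mathrm{poly}$ as required for (8). Then $|F|\le\mathrm{poly}/\delta$ and $\beta\le\mathrm{poly}\cdot\delta$. A sufficiently small $\delta\ge1/\mathrm{poly}$ now gives (8), the condition on $\eta$ in Lemma 8, $\beta\le10^{-4}$ and $|F|\le\beta^{-3/2}$. The assumption $n\ge G/\delta$ gives $M_0\le n/G$ and $\beta\ge1/n$.

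All products are at least $(1-\beta)\nu/2$, while $W\le3n\nu$ and finally $\nu\le\epsilon/8$. This proves the remaining claims. $\square$

## 5 Iteration bound

**Theorem 1** *Let $\psi$ be as in Sect. 2 with $t_0>0$, for example $\psi(t)=t-\sqrt t$. Let $\xi\in\mathbb R^n$ have distinct entries. There is $\iota_0>0$, depending only on $\xi$ and $\psi$, such that the following holds for every strictly feasible LO problem with $n$ variables and $m$ independent equations.*

*For all $\mu^0>0$, $0<\iota\le\iota_0$ and $0<\epsilon<1$, there is a $(\psi,1/8)$-trajectory that starts at the point with products $\mu^0(e+\iota\xi)$ and reaches $W\le\epsilon W^0$ in at most*

$$\left(m\log\frac{8n}{\epsilon}\right)^{C}$$

*steps, where $C$ is an absolute constant.*

*Proof* Rescale so that $\mu^0=1$, and make $\iota_0$ so small that $\iota_0\|\xi\|_\infty\le1/10$.

If $n\ge G/\delta$, apply Lemmas 2 and 9. Otherwise $n\le\mathrm{poly}$. In that case level all products to $\max w^0$, which takes at most $n$ ideal moves and leads to a central point. Then $O(L)$ predictor moves with $I=\{1,\dots,n\}$ and $\theta=1/4$ are ideal, and they bring the gap below $\epsilon W^0$.

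In both cases, the conditions of Definition 1 and the final inequality hold strictly at the points of the ideal sequence. Lemma 1 replaces the ideal moves by $\mathrm{poly}$ $\psi$-steps. $\square$

One may take $\xi=(1,\dots,n)$, so the perturbation carries no information about the problem. Since the Newton system is symmetric in $x$ and $s$, the number $m$ may be replaced by $\min\{m,n-m\}$ when $m<n$.

## 6 Lower bound

Without access to a pole, no product can become large.

**Lemma 10** *Suppose that $t_0=0$, or that every step satisfies $w\ge t_1\mu e$ for a fixed $t_1>t_0$. Consider a $(\psi,\gamma)$-trajectory with $e/2\le w^0\le2e$, stopped at its first point with $W\le W^0/512$. Then $w\le Be$ and $h/w\le Be$ throughout, where $B$ depends only on $\psi$, $\gamma$ and $t_1$.*

*Proof* All constants below are positive and depend only on $\psi$, $\gamma$ and $t_1$. The function $g$ has a finite negative limit at infinity. If $t_0=0$, then $t^qg(t)$ has a positive limit at zero, where $q$ is the smallest exponent of $\psi$. If $t_0>0$, put $q=1$. In both cases, on the permitted range,

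$$c_1t^{-q}-c_2\le g(t)\le c_2t^{-q}-c_1,\qquad c_1\le1\le c_2.$$

With $f=h/w$, $\lambda=\alpha\mu^q$ and $\tau=\alpha+2\theta\le2$, this gives

$$c_1\lambda w_j^{-q}-c_2\tau\le f_j\le c_2\lambda w_j^{-q}-c_1\tau. \tag{10}$$

Before the last point, $\bar w=W/n$ lies in $[2^{-10},2/\gamma]$. All products are at least $2^{-10}\gamma$, and half of them are at most $4/\gamma$. So the mean of $w^{1-q}$ is bounded below. Since $\bar w^+-\bar w$ is the mean of $wf$, the left inequality in (10) yields

$$\lambda\le c_3(\bar w^+-\bar w)+c_4\tau.$$

Hence $\lambda$ and $f$ are bounded above. Strict feasibility gives $f_j>-2$ and $w_j^+\le w_j\exp(f_j)$. On this bounded range, $\exp(qf_j)-1$ equals $f_j$ times a number between two positive constants. Therefore

$$(w_j^+)^q-w_j^q\le c_5\lambda-c_6\tau w_j^q\le c_3c_5(\bar w^+-\bar w)+\tau(c_4c_5-c_6w_j^q).$$

Thus $w_j^q-c_3c_5\bar w$ can increase only when $w_j^q<c_4c_5/c_6$, and in that case $w_j^+$ is bounded. $\square$

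**Theorem 2** *For every $n\ge256$ there is a strictly feasible LO problem with $m=2$ and $n$ variables with the following property. Under either assumption of Lemma 10, every $(\psi,\gamma)$-trajectory with $e/2\le w^0\le2e$ needs $\Omega(\sqrt n)$ steps to reach $W\le W^0/512$. The implied constant depends only on $\psi$, $\gamma$ and $t_1$.*

*Proof* Let $N=16\lfloor\sqrt n/16\rfloor$ and $p_j=j/N$. The dual problem maximizes $-ny_2$. It has the $N+1$ slacks

$$s_j=y_2-2p_jy_1+p_j^2\qquad(0\le j\le N),$$

and $n-N-1$ further slacks equal to $y_1$. The primal equations say that $\sum_{j=0}^Nx_j=n$ and that the further variables sum to $2\sum_{j=0}^Np_jx_j$. Both problems are strictly feasible, and $W=ny_2+\sum_{j=0}^Np_j^2x_j$.

Let $j^*$ minimize $s_j$ over $0\le j\le N$. Then $p_{j^*}$ is a grid point nearest to $y_1$. The second differences of $s_j$ equal $2/N^2$, so

$$s_{j^*\pm l}\ge l(l-1)/N^2. \tag{11}$$

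At the start, the further products sum to at least $n/4$ and to at most $2ny_1$. So $y_1\ge1/8$ and $j^*\ge N/8$. At the end, $y_2\le W/n\le1/256$. Then $s_{N/16}>0$ gives $y_1<1/16$, so $j^*\le N/16$.

Let $l_0=\lceil4B\rceil$. At every point of the trajectory, Lemma 10 and (11) give

$$n=\sum_{j=0}^N\frac{w_j}{s_j}\le B\left(\frac{2l_0+1}{s_{j^*}}+\frac{2N^2}{l_0}\right).$$

Hence $s_{j^*}\le2B(2l_0+1)/n$. In a step, $z=h/w-u<(B+1)e$, so this slack remains $O(1/n)$. Applying (11) at the new point shows that $j^*$ changes by $O(1)$. Since it must change by at least $N/16$ in total, the theorem follows. $\square$

**Corollary 1** *Let $\psi$ be as in Sect. 2. Consider the problems of Theorem 2, the starting products $e+\iota(1,\dots,n)$ with $\iota>0$ sufficiently small, and $\epsilon=1/512$. If $\psi'$ has a positive zero, some $(\psi,1/8)$-trajectory reaches $W\le\epsilon W^0$ in $(\log n)^{O(1)}$ steps. Otherwise every such trajectory needs $\Omega(\sqrt n)$ steps.*

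The first case contains $t-\sqrt t$ and $t^2-t$. The second contains $t$, $\sqrt t$, $t^2+\sqrt t$ and $t^2-t+\sqrt t$. The algorithm of Darvay et al. (2020) keeps $v$ at a fixed distance from $e/2$, so Theorem 2 applies to it as well.

## 7 Conclusions and future research

On LO problems with a fixed number of equations, the choice of $\psi$ can change the shortest corrector–predictor trajectory from order $\sqrt n$ to a power of $\log n$. For the functions considered here, the deciding feature is a zero of $\psi'$ at the end of the domain. The advantage disappears when a fixed distance from that zero is imposed.

Several questions remain open.

1. Our parameters come from a plan that already solves the problem, they require very high precision, and the exponent $C$ is large. Does an inexpensive local rule achieve a comparable bound inside the domain?
2. Our proof combines the corrector and predictor directions at one point. Does Theorem 1 remain true when they must be used in separate steps?
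3. Can the start be an arbitrary point of the wide neighborhood?
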